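# Power-Law and Arbitrarily Slow Open-Loop Generalized Nash Equilibria in Linear-Quadratic Difference Games with Constraints Active at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop generalized Nash equilibria of constrained infinite-horizon linear-quadratic games need only be square-summable, yet those computed by existing methods decay exponentially. We ask which other rates occur. We first consider games with a stock, $d$ oscillators and one shared constraint that is active at the origin. For almost all frequencies, all positive definite weights and every initial state interior to the feasible set, the equilibrium state path is unique. It either decays exponentially or has decay exponent exactly $1+2/s$ for some $s\in\{1,\dots,d\}$. The exponent $1+2/d$ occurs on an open set, and in every power-law case the associated linear complementarity system has no square-summable solution. We then construct one fixed game in which special initial states force the tail cost to vanish more slowly than any prescribed null sequence. We also give a constraint qualification under which every equilibrium has square-summable multipliers.

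**Index Terms:** Difference games; infinite horizon; generalized Nash equilibrium; convergence rate; Diophantine approximation.

## I. Introduction

Exponential convergence is the usual behavior in linear-quadratic (LQ) problems. In unconstrained games, stabilizing solutions of coupled Riccati equations generate exponentially decaying equilibria [2], [3]. For a single decision maker whose constraints hold strictly at the origin, the constraints eventually become inactive and the optimal path decays exponentially too [4], [5].

Mohapatra [1] recently studied open-loop generalized Nash equilibria (OL-GNE) of infinite-horizon LQ difference games with coupled affine constraints. Strategies there are square-summable, and the vector $r$ of constraint offsets may have zero entries. Every square-summable solution of a linear complementarity system (LCS) is shown to yield an OL-GNE. The finite reformulation of this condition requires $r>0$ [1, Remark 8], and it produces equilibria that follow a stable linear law after a finite time $K$. The equilibria in [6], [7] have the same form, while [8] enforces exponential decay by modifying the equilibrium.

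Zero offsets describe nonnegative extraction rates, one-sided actuators and proportional quotas. For a single decision maker, existence and computation under such constraints are studied in [9], [10], and stabilizability in [11]. To our knowledge, it has not been asked whether equilibria with positive definite weights must still decay exponentially, or whether square-summable multipliers must exist. This note answers both questions in the negative and determines the rates in a family of games.

*Contributions:* There are two main results.

First, for games with a stock and $d$ generic oscillators, we prove that from interior initial states the only alternatives to exponential decay are the exponents $3,2,\frac53,\dots,1+\frac2d$. The last occurs on an open set for every choice of positive definite weights, although all these states can be steered to the origin in finite time. The sufficient condition of [1] holds exactly in the exponential case; see Theorem 2. In the other cases, relaxing the constraint by a small $r>0$ requires a horizon $K$ of order at least $r^{-1/2}$; see Corollary 1.

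Second, we show that no convergence rate beyond square-summability holds for all feasible initial states, even in one fixed game; see Theorem 3.

Both constructions satisfy Assumptions 1–3 of [1]. They reduce to strictly convex optimization problems, so the results apply to the constrained LQ regulator as well. As a baseline, Theorem 1 gives a constraint qualification under which the sufficient condition of [1] is also necessary.

Section II describes the game and Section III treats the qualified case. Sections IV and V contain the main results. Section VI gives an example with rational data, and Section VII concludes.

*Notation:* A prime denotes transposition, $|\cdot|$ the Euclidean or induced norm, and $\|\cdot\|_2$ the $\ell^2$ norm. For real $t$, $\|t\|$ is the distance to $\mathbb Z$, so that
$$8\|t\|^2\le1-\cos2\pi t\le2\pi^2\|t\|^2.$$
Vector inequalities are componentwise. The positive constants $c,C$ may change from line to line.

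## II. Difference Games with Shared Affine Constraints

We consider $N$ players with dynamics, constraints and costs
$$
\begin{aligned}
x_{k+1}&=Ax_k+\textstyle\sum_jB^ju^j_k,\\
g_k&:=Mx_k+\textstyle\sum_jD^ju^j_k+r\ge0,\\
J^i&=\tfrac12\textstyle\sum_{k\ge0}\big(x_k'Q^ix_k+u_k^{i\prime}R^{ii}u^i_k\big).
\end{aligned}\tag{1}
$$
The admissible sets in [1] impose every constraint on every player, so we use one common list. Weights on the opponents' controls do not affect best responses and are omitted. The following is assumed throughout.

**Assumption 1.** $r\ge0$, and for each $i$, $Q^i\succ0$, $R^{ii}\succ0$ and $(A,B^i)$ is stabilizable.

**Definition 1.** A profile is *admissible* if $x,u\in\ell^2$ and $g_k\ge0$ for all $k$. An initial state is *feasible* if it has an admissible profile. An *OL-GNE* is an admissible profile at which no player can lower her cost by an admissible unilateral deviation.

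The LCS of [1] consists of the state equation and, for each $i$,
$$
\begin{aligned}
&R^{ii}u^i_k+B^{i\prime}\lambda^i_{k+1}=D^{i\prime}\mu^i_k,\\
&\lambda^i_k=Q^ix_k+A'\lambda^i_{k+1}-M'\mu^i_k,\\
&0\le g_k\perp\mu^i_k\ge0 .
\end{aligned}\tag{2}
$$
By summation by parts and convexity, every square-summable solution of (2) gives an OL-GNE; see [1, Theorem 4].

## III. Square-Summable Multipliers

Let $Z=\{l:r_l=0\}$ index the constraints that are active at the origin. The following condition, in the spirit of the spectral tests for convex processes [11], is vacuous when $r>0$.

**Assumption 2.** For each player $i$ and each $t\in[0,1]$, there are $\xi,v$ such that $\xi=t(A\xi+B^iv)$ and $[M\xi+D^iv]_l>0$ for all $l\in Z$.

Fix $i$ and a gain $F$ such that $A_F=A+B^iF$ is Schur stable. The square-summable deviations of player $i$ are parametrized by $\delta u^i=F\delta x+v$ with $v\in\ell^2$. They change $g$ by $\mathcal Cv$, where $\mathcal C$ is the causal convolution with generating function
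$$\hat C(t)=D^i+t(M+D^iF)(I-tA_F)^{-1}B^i .$$
The next lemma adapts Pólya's argument on positive coefficients [12].

**Lemma 1.** *Let Assumption 2 hold. For each $e\in\ell^2(\mathbb R^Z)$ vanishing before time $T$, there is $v$ vanishing before time $T$ such that $\|v\|_2\le C\|e\|_2$ and $[(\mathcal Cv)_k]_l\ge|e_k|$ for all $k$ and all $l\in Z$.*

*Proof.* Retain only the rows in $Z$. By Assumption 2, the open convex set $\{v:\hat C(t)v>0\}$ is nonempty for each $t\in[0,1]$. A partition of unity and polynomial approximation give a polynomial $\hat v$ with $f=\hat C\hat v>0$ on $[0,1]$. Write $f(t)=\sum_j f_jt^j$, and choose $\rho>1$ such that $f>0$ on $[0,\rho]$ and $\sum_j|f_j|\rho^j<\infty$.

Let $\gamma_k$ be the coefficients of $(1-t/\rho)^{-q}$, where $q\ge2$, with $\gamma_k=0$ for $k<0$. Put $t_k=\rho k/(k+q-1)$. Then
$$
\frac{\gamma_{k-j}}{\gamma_k}=\rho^j\prod_{l=0}^{j-1}\frac{(k-l)_+}{(k-l)_++q-1},\qquad
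\Big|\frac{\gamma_{k-j}}{\gamma_k}-t_k^j\Big|\le\rho^j\min\Big\{1,\frac{j^2}{q-1}\Big\}.
$$
Hence $(f*\gamma)_k/\gamma_k-f(t_k)\to0$ uniformly in $k$ as $q\to\infty$. For large $q$, the coefficient sequence $\psi\in\ell^1$ of $\hat v(t)(1-t/\rho)^{-q}$ therefore satisfies $(\mathcal C\psi)_k>0$ for all $k$. Scale $\psi$ so that all entries of $(\mathcal C\psi)_0$ are at least one, and take $v=\psi*(|e_k|)_k$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) A profile is an OL-GNE if and only if it comes from a square-summable solution of (2).*

*(ii) If $Q^i=Q$ for all $i$, every feasible initial state has an exponentially decaying OL-GNE.*

*Proof.* (i) Only necessity remains. Lemma 1 supplies the regularity needed for the usual multiplier argument [13], which we spell out. Fix an OL-GNE and a player $i$, and let $\nabla\in\ell^2$ be the gradient of $J^i$ with respect to $v$. Choose $T$ such that $[g_k]_l\ge r_l/2$ for $k\ge T$ and $l\notin Z$. Let
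$$\mathcal P=\{v:(\mathcal Cv+g)_k\ge0\text{ for }k<T\}.$$
Let $\mathcal Dv$ and $\tilde g\in\ell^2$ be the restrictions of $\mathcal Cv$ and $g$ to rows in $Z$ and times $k\ge T$. Define the convex function
$$H(e)=\inf\{\langle\nabla,v\rangle:v\in\mathcal P,\ \mathcal Dv+\tilde g+e\ge0\}.$$
If $v$ is feasible for $e=0$, a small positive multiple of $v$ is an admissible deviation. Thus $H(0)=0$.

The sequence from Lemma 1 is feasible for $e$. Adding it to any $v$ feasible for $e$ gives a point feasible for $0$. Hence $|H(e)|\le C\|e\|_2$, and $H$ has a subgradient $-\tilde\mu\in\ell^2$ at $0$.

Taking $v=0$, first with $e\ge0$ and then with $e=-\tilde g$, gives $0\le\tilde\mu\perp\tilde g$. Taking $e=-\mathcal Dv-\tilde g$ gives $\langle\nabla-\mathcal D^*\tilde\mu,v\rangle\ge0$ on $\mathcal P$. Farkas' lemma for the finitely many inequalities defining $\mathcal P$ now yields $\mu^i\in\ell^2$ with $\nabla=\mathcal C^*\mu^i$ and $0\le\mu^i\perp g$. Set
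$$\lambda_k^i=\sum_{j\ge k}(A_F')^{j-k}\big(Q^ix_j+F'R^{ii}u^i_j-(M+D^iF)'\mu^i_j\big).$$
This sequence is square-summable. The identity $\nabla=\mathcal C^*\mu^i$ is the first line of (2). Substituting that line into the recursion for $\lambda^i$ cancels the terms in $F$ and gives the second line.

(ii) The minimizer of the potential $\sum_k(x_k'Qx_k+\sum_iu_k^{i\prime}R^{ii}u_k^i)$ over admissible profiles exists and is an OL-GNE. Let $W_k$ be its tail sum from time $k$. From a small state $\xi$, let player 1 alone act, using a stabilizing gain and correcting the rows in $Z$ by Lemma 1. This path is admissible and costs at most $C|\xi|^2$. Tails of a minimizer are optimal, so $W_k\le C|x_k|^2\le C'(W_k-W_{k+1})$ for large $k$. Thus $W_k$ decays exponentially. ∎

## IV. Power-Law Equilibria

### A. Reduction and Optimality Conditions

In both of our constructions, the players act through the sum of their controls.

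**Lemma 2.** *Let $A$ be Schur stable, let the controls be scalar, and let $B^i=B$ and $D^i=D$ for all $i$. Every feasible initial state has an OL-GNE. At every OL-GNE, $v=\sum_iu^i$ is the unique admissible minimizer of*
$$\textstyle\sum_k(v_k^2+x_k'\bar Qx_k),\qquad\bar Q=\sum_iQ^i/R^{ii}.\tag{3}$$

*Proof.* The admissible sums form a closed convex set $\mathcal V\subset\ell^2$, and each player alone can move the sum to any point of $\mathcal V$. Let $\Gamma$ be the linear map from $v$ to the forced state response. The equilibrium conditions are
$$\langle u^i+\Gamma^*Q^ix/R^{ii},\tilde v-v\rangle\ge0\quad\text{for all }\tilde v\in\mathcal V.$$
Their sum is the optimality condition for (3). Conversely, if $v$ minimizes (3), the controls $u^i=(v+\Gamma^*\bar Qx)/N-\Gamma^*Q^ix/R^{ii}$ satisfy these conditions and sum to $v$. ∎

**Remark 1.** If $D$ has no zero entry, these games satisfy Assumptions 1–3 of [1]. The first two follow from stability of $A$ and $Q^i\succ0$. For the third, replace $\lambda^1$ by $\sum_i\lambda^i/R^{ii}$. The state-costate pencil becomes block triangular, with the regulator pencil of (3) and $N-1$ copies of $I-zA'$ on its diagonal.

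Let $n=2d+1$, and split $x$ into a stock $x^{(0)}\in\mathbb R$ and oscillator states $x^{(1)},\dots,x^{(d)}\in\mathbb R^2$. For $\vartheta\in\mathbb R^d$, let $U(\vartheta)$ fix the stock and rotate the $l$th plane by $2\pi\vartheta_l$. Fix frequencies $\theta$ and put $U=U(\theta)$. Let $b$ be the unit vector with $b^{(0)}=\frac45$ and $b^{(l)}=(\beta,0)'$, where $\beta=3/(5\sqrt d)$. Consider the game
$$x_{k+1}=U(x_k-bw_k),\qquad w_k:=\tfrac12b'x_k+\textstyle\sum_iu_k^i\ge0,\tag{4}$$
with arbitrary weights $Q^i\succ0$ and $R^{ii}>0$. One may view $w_k$ as a one-sided thrust that consumes a common fuel stock, and $\frac12b'x_k$ as a prestabilizing feedback.

**Assumption 3.** For every $\varepsilon>0$ there is $C$ such that:

(a) $\max_{l\in I}\|h\theta_l\|\ge C^{-1}h^{-(1+\varepsilon)/|I|}$ for all integers $h\ge1$ and all nonempty $I\subset\{1,\dots,d\}$;

(b) for all $\vartheta\in\mathbb R^d$ and $\delta\in(0,1]^d$, any $T\ge C(\delta_1\cdots\delta_d)^{-1-\varepsilon}$ consecutive integers include a $k$ with $\|k\theta_l-\vartheta_l\|\le\delta_l$ for all $l$.

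**Remark 2.** Almost every $\theta$ satisfies Assumption 3. Part (a) follows from the Borel–Cantelli lemma. Part (b) follows from Schmidt's theorem [14] that, for almost every $\theta$, the discrepancy of $(k\theta)_{k\le T}$ modulo one with respect to boxes is $O(T^{-1}(\log T)^{d+1+\varepsilon})$.

In (4), $A=U(I-\frac12bb')$ and $B=-Ub$. We have $|Ax|^2=|x|^2-\frac34|b'x|^2$. The eigenvalues of $U$ are simple, and no eigenvector is orthogonal to $b$. Hence $A$ is Schur stable and Lemma 2 applies. Assumption 2 fails only at $t=1$.

Define
$$\phi(\vartheta)=U(-\vartheta)b,\qquad\phi_k=\phi(k\theta),\qquad y_k=U^{-k}x_k.$$
Then $y_{k+1}=y_k-\phi_kw_k$. Along an admissible path, the stock equation gives $w\in\ell^1$, and therefore
$$y_k=\sum_{j\ge k}\phi_jw_j,\qquad\tfrac45a_k\le|x_k|\le a_k,\qquad a_k:=\sum_{j\ge k}w_j.\tag{5}$$
The $\phi_k$ are dense in the torus $\phi(\mathbb R^d)$, whose convex hull is a product of discs. A convex set contains the interior of its closure. Hence the interior of the set of feasible initial states is
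$$\mathcal K=\{x:|x^{(l)}|<\tfrac54\beta x^{(0)},\ l=1,\dots,d\},$$
and each point of $\mathcal K$ is a finite nonnegative combination of the $\phi_k$. Thus *every state in $\mathcal K$ can be steered admissibly to the origin in finite time.*

Using $|x_{k+1}|^2=|x_k|^2-2w_kb'x_k+w_k^2$, the cost (3) equals $\Psi(w)-\frac12|x_0|^2$, where
$$\Psi(w)=\tfrac12\sum_k(w_k^2+y_k'S_ky_k),\qquad S_k=U^{-k}SU^k,\qquad S=2\bar Q+\tfrac12bb'.$$
We regard $y$ as a function of $w$ through (5). Let $V(x)$ be the infimum of $\Psi$ over $w\ge0$ with $y_0=x$. This function is convex, nonnegative and finite on $\mathcal K$. The problem has finitely many moment constraints, as in [15].

**Lemma 3.** *(i) If $x_0\in\mathcal K$ and $-p_0\in\partial V(x_0)$, the equilibrium path satisfies*
$$p_{k+1}=p_k+S_ky_k,\qquad0\le w_k\perp\nu_k:=w_k+\phi_k'p_{k+1}\ge0.\tag{6}$$

*(ii) Sum the first two lines of (2) over $i$ with weights $1/R^{ii}$, and write $\bar\lambda,\bar\mu$ for the weighted sums. The resulting equations are equivalent to the two equalities in (6) under the substitution*
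$$p_k=-U^{-k}(2\bar\lambda_k+x_k),\qquad\nu_k=2\bar\mu_k.\tag{7}$$

*Proof.* (i) The equilibrium $w$ minimizes $\Psi(w)+p_0'y_0$ over all summable $w\ge0$. The partial derivative with respect to $w_k$ is $\nu_k$.

(ii) The summed equations are $\bar\mu_k=v_k+B'\bar\lambda_{k+1}$ and, since $A=U+\frac12Bb'$,
$$\bar\lambda_k=\bar Qx_k+U'\bar\lambda_{k+1}-\tfrac12bv_k.$$
Substitute $v_k=w_k-\frac12b'x_k$ and $U'x_{k+1}=x_k-bw_k$. ∎

### B. Decay Exponents

For $p\in\mathbb R^n$, let $\vartheta(p)$ minimize $p'\phi(\cdot)$. Then
$$p'\phi(\vartheta)-\min p'\phi=\beta\sum_{l=1}^d|p^{(l)}|\big(1-\cos2\pi(\vartheta_l-\vartheta_l(p))\big).\tag{8}$$
If $p_k$ has a nonzero limit, late thrusts are optimal only when several oscillators are nearly at prescribed phases. The next lemma turns the waiting times for these coincidences into decay rates.

**Lemma 4.** *Let Assumption 3 hold and fix $\varepsilon>0$. Let an admissible $w$ with $0<a_0\le2$ satisfy (6) for some $p_0$. Then $w$ has infinite support, $\sum_k a_k<\infty$, and $p_k$ converges to some $p$. Let $s$ be the number of indices $l\ge1$ with $p^{(l)}\ne0$.*

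*(i) If $s=0$, then $p=0$ and $a_k\le C2^{-k/C}$.*

*(ii) If $s\ge1$, then*
$$a_k\le C(1+|p_0|)\,k^{-1-\frac2{s(1+\varepsilon)}}\quad(k\ge1),\qquad\limsup_{k\to\infty}k^{1+\frac{2(1+\varepsilon)}s}a_k>0.$$

*The constant $C$ depends only on the game and on $\varepsilon$.*

*Proof.* **Step 1: Infinite support.** Suppose $w_k$ is the last positive term. For $j>k$ we have $p_{j+1}=p_{k+1}$, so $\phi_j'p_{k+1}\ge0$. By density, $\phi_k'p_{k+1}\ge0$. Then $\nu_k\ge w_k>0$, contradicting (6).

**Step 2: Halving times.** Multiply $\nu_j$ by $w_j$ and sum over $j\ge k$. The double sum converges absolutely because $a\in\ell^2$, and we obtain
$$-p_k'y_k=\sum_{j\ge k}(w_j^2+y_j'S_jy_j)\ge c\sum_{j\ge k}a_j^2.$$
Given $\delta\in(0,1]^d$, use Assumption 3(b) to choose $j\in[k,k+T)$ with $\|j\theta_l-\vartheta_l(p_k)\|\le\delta_l$ for all $l$, where $T\le C(\prod_l\delta_l)^{-1-\varepsilon}$. Since $\nu_j\ge0$,
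$$-p_k'\phi_j\le w_j+|p_{j+1}-p_k|\le CTa_k.$$
Also $p_k'y_k\ge a_k\min p_k'\phi$ by (5). Together with (8), these inequalities give
$$\sum_{j\ge k}a_j^2\le Ca_k\Big(a_k\prod_l\delta_l^{-1-\varepsilon}+\sum_l|p_k^{(l)}|\delta_l^2\Big).\tag{9}$$

Let $k_0=0$, and let $k_{j+1}$ be the first time at which $a_k\le a_{k_j}/2$. Put
$$\alpha_j=a_{k_j},\qquad h_j=k_{j+1}-k_j,\qquad m_j=h_j\alpha_j,\qquad\kappa=\tfrac{1+\varepsilon}2.$$
At $k=k_j$, the left side of (9) is at least $m_j\alpha_j/4$. Choose $\delta_l^{-2}=1+C_1|p^{(l)}_{k_j}|/m_j$. For a sufficiently large constant $C_1$, the last sum in (9) is absorbed by the left side, leaving
$$m_j\le C\alpha_j\prod_{l=1}^d\big(1+|p_{k_j}^{(l)}|/m_j\big)^\kappa.\tag{10}$$

**Step 3: Summability.** Let $P_j=1+|p_0|+|S|\sum_{i<j}m_i$, so that $|p_{k_j}|\le P_j$. If $m_j\ge P_j$, then (10) gives $m_j\le C\alpha_j$. Otherwise it gives $m_j^{1+d\kappa}\le C\alpha_jP_j^{d\kappa}$. Since $\alpha_j\le2^{1-j}$ and $P_j\ge1$, in both cases
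$$m_j\le C2^{-j/(1+d\kappa)}P_j.$$
The product of the ratios $P_{j+1}/P_j$ is therefore bounded, and $P:=\sup_jP_j\le C(1+|p_0|)$. In particular $\sum_ka_k\le\sum_jm_j<\infty$, so $p_k$ converges.

**Step 4: Upper bounds.** Put $\bar m_j=\sum_{i\ge j}m_i$. For the $d-s$ indices with $p^{(l)}=0$, we have $|p_{k_j}^{(l)}|\le C\bar m_j$. For the others we use the bound $P$. Since $m_j\le\bar m_j\le CP$, (10) yields
$$m_j^{1+d\kappa}\le C\alpha_jP^{s\kappa}\bar m_j^{(d-s)\kappa}.$$
Take the $(1+d\kappa)$th root of this inequality for each $i\ge j$ and sum, using $\alpha_i\le2^{j-i}\alpha_j$ and $\bar m_i\le\bar m_j$. The same inequality follows with $\bar m_j$ on the left. Hence $\bar m_j^{1+s\kappa}\le C\alpha_jP^{s\kappa}$, and
$$h_j\le C(P/\alpha_j)^{s\kappa/(1+s\kappa)}.$$
If $s=0$, the halving times are bounded, which proves the estimate in (i). If $s\ge1$, summing a geometric series gives the same bound for $k_{j+1}=\sum_{i\le j}h_i$. Thus $a_k\le\alpha_j\le CPk_{j+1}^{-1-1/(s\kappa)}$ for $k_j\le k<k_{j+1}$. This proves the upper bound in (ii).

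**Step 5: Lower bound.** Constants in this step may depend on $p$. Since $\nu_k\ge0$ and $w_k\to0$, density gives $\min p'\phi\ge0$. Let $\sigma_k=\sum_{j>k}a_j$. Whenever $w_k>0$,
$$p'\phi_k\le|p-p_{k+1}|\le C\sigma_k.$$
By Step 1 this happens infinitely often, so $\min p'\phi=0$. If $s=0$, it follows that $p=0$.

Let $s\ge1$, and let $k<k'$ be consecutive points of the support of $w$. By (8) and the triangle inequality, $\|(k'-k)\theta_l\|^2\le C\sigma_k$ for the $s$ indices with $p^{(l)}\ne0$. Put $\gamma=2(1+\varepsilon)/s$. Assumption 3(a) gives
$$c(k')^{-\gamma}\le\sigma_k=(k'-k)a_{k'}+\sigma_{k'}.$$
If $a_j=o(j^{-1-\gamma})$, the right side would be $o((k')^{-\gamma})$, a contradiction. ∎

**Theorem 2.** *Consider (4) under Assumption 3, with any number of players and any weights $Q^i\succ0$, $R^{ii}>0$. For each $x_0\in\mathcal K$, OL-GNE exist and all have the same state path. Exactly one of the following holds.*

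*(i) The path decays exponentially, and (2) has a square-summable solution.*

*(ii) The system (2) has no square-summable solution, and for some $s\in\{1,\dots,d\}$,*
$$\limsup_{k\to\infty}\frac{\log|x_k|}{\log k}=-1-\frac2s.$$

*Moreover, (ii) holds with $s=d$ on a nonempty open cone of initial states.*

*Proof.* Existence, and uniqueness of the path, follow from Lemma 2. By homogeneity we may assume $a_0\le2$ and apply Lemmas 3 and 4.

If $s=0$, then $p_k$ and $\nu_k$ decay exponentially. Define $\bar\lambda,\bar\mu$ by (7) and set $\mu^i=R^{ii}\bar\mu/N$. Since $A$ is Schur stable, the second line of (2) has a unique square-summable solution $\lambda^i$. Define $u^i$ by the first line. Uniqueness gives $\sum_i\lambda^i/R^{ii}=\bar\lambda$, and hence $\sum_iu^i=v$. This proves (i).

If $s\ge1$, the exponent follows by letting $\varepsilon\downarrow0$. A square-summable solution of (2) would be an OL-GNE, so it would have the same path. By (7), it would give a solution of (6) with $p_k\to0$. Lemma 4(i) would then imply exponential decay, a contradiction. This proves (ii).

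It remains to construct the open set. Let $L$ be a large integer. By comparing volumes, there is $\vartheta$ such that $\max_l\|k\theta_l-\vartheta_l\|\ge\frac14L^{-1/d}$ for $0\le k<L$. Write $\phi=\phi(\vartheta)$. For a small constant $c_0$,
$$1-\phi'\phi_k\ge4\delta\quad(0\le k<L),\qquad\delta:=c_0L^{-2/d}.$$
Let $\mathcal B$ be the ball of radius $c_1\delta$ about $(1-\delta)\phi+\delta(\frac45,0,\dots,0)'$. For a small constant $c_1$, each $x_0\in\mathcal B$ satisfies, with $a_0=\frac54x_0^{(0)}$,
$$\tfrac34\le a_0\le2,\qquad a_0-\phi'x_0\le\delta,\qquad|x_0^{(l)}|\le(1-\tfrac\delta2)\beta a_0.$$
Since $a_0-\phi'x_0=\sum_k(1-\phi'\phi_k)w_k\ge4\delta(a_0-a_L)$, every admissible path from $\mathcal B$ has $a_L\ge\frac12$.

Next apply Assumption 3(b) with all $\delta_l=\sqrt\delta/(2\pi)$. This gives $T\le CL^{1+\varepsilon}$ such that, for every $q\in\mathbb R^n$,
$$\max_{0\le k<T}q'\phi_k\ge\tfrac45q^{(0)}+(1-\tfrac\delta2)\beta\sum_l|q^{(l)}|.$$
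By separation, $x_0/a_0\in\operatorname{conv}\{\phi_k:0\le k<T\}$ for $x_0\in\mathcal B$. Hence $0\le V\le CT$ on $\mathcal B$. On the concentric ball of half the radius, the subgradient inequality gives
$$|p_0|\le CT/\delta\le CL^{1+\varepsilon+2/d}.$$

At a point of this smaller ball, Lemma 4 gives $a_L\le C2^{-L/C}$ if $s=0$, and
$$a_L\le CL^{\varepsilon+\frac2d-\frac2{s(1+\varepsilon)}}$$
if $1\le s<d$. Choose $\varepsilon$ small and then $L$ large. Both bounds then contradict $a_L\ge\frac12$. Thus $s=d$ on the smaller ball, and by homogeneity on the cone that it generates. ∎

**Remark 3.** If $d=1$ and $\theta$ is a quadratic irrational, Assumption 3 and the proof of Lemma 4 hold with $\varepsilon=0$. Case (ii) then reads $0<\limsup k^3|x_k|<\infty$.

**Remark 4.** At the boundary point $x_0=b$, the identity $\sum_k(1-b'\phi_k)w_k=0$ forces $w=(1,0,0,\dots)$. By Step 1 and Lemma 3(ii), the resulting OL-GNE has no multipliers at all. Thus the necessary conditions in [1, Section III-A] require a constraint qualification.

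The slow decay also affects computation when the offset is small and positive.

**Corollary 1.** *Let $x_0$ be as in Theorem 2(ii), and relax the constraint to $w_k+r\ge0$ with $r>0$. Let $K(r)$ be the first time from which the constraint stays strictly slack along the equilibrium path. Then*
$$\liminf_{r\downarrow0}\sqrt r\,K(r)>0.$$
*The same bound applies to every horizon satisfying the hypotheses of [1, Theorem 5].*

*Proof.* A superscript $r$ denotes the relaxed equilibrium. By Lemma 2, $\Psi(w^r)\le\Psi(w)$, so the states are bounded uniformly in $r$. After $K(r)$, the slack is bounded away from zero, and by convexity the path follows the unconstrained regulator for (3). Hence $\sum_{k\ge K'}(|y_k^r|+|w_k^r|)\le r$ for small $r$, where $K'=K(r)+\lceil C\log(1/r)\rceil$.

Both paths start at $x_0$, so expanding the quadratic $\Psi$ gives
$$\Psi(w^r)=\Psi(w)+\textstyle\sum_k\nu_k(w_k^r-w_k)+\Psi(w^r-w).$$
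Since $\nu$ is bounded, nonnegative and complementary to $w$, it follows that $\Psi(w^r-w)\le CrK'$. By the Cauchy–Schwarz inequality,
$$\textstyle\sum_k|y_k^r-y_k|\le C\sqrt rK'+r+\sum_{k\ge K'}|y_k|.$$
Suppose $\sqrt rK(r)\to0$ along a sequence $r\downarrow0$. Then $y^r\to y$ in $\ell^1$ and $w^r\to w$ in $\ell^2$. Theorem 1(i) and (7) give
$$0\le w_k^r+r\ \perp\ w_k^r-\phi_k'\textstyle\sum_{j>k}S_jy^r_j\ge0.$$
In the limit, $w$ satisfies (6) with $p_k\to0$. By Lemma 4(i) it decays exponentially, a contradiction. Finally, [1, Theorem 5] requires strict slackness from its horizon onward. ∎

## V. Arbitrarily Slow Equilibria

The paths in Theorem 2 are absolutely summable. We now show that square-summability itself cannot be improved if all feasible initial states are allowed.

Let $\theta=(\sqrt5-1)/2$, $\Lambda=10^{10}$ and $\eta=\Lambda^{-7/2}$. For each $\omega\in\{1,e^{2\pi\mathrm i\theta}\}$, take the chain
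$$\xi^{m}_{k+1}=\omega(\xi_k^m-\xi_k^{m-1}),\quad m=1,\dots,4,\qquad\xi_k^0=w_k.$$
The first chain is real and the second is complex, so the real state dimension is $12$. Write $a_k$ for the component $\xi^1_k$ of the real chain. The system has three Jordan chains with distinct eigenvalues, each driven at its head, and is therefore controllable. Choose a stabilizing gain $F$ and impose
$$w_k=Fx_k+\textstyle\sum_iu_k^i,\qquad0\le w_k\le(1-\eta)a_k.\tag{11}$$
Thus extraction is nonnegative and is limited to a fixed fraction of the stock.

**Theorem 3.** *Consider the game (11), with any number of players and any weights $Q^i\succ0$, $R^{ii}>0$. For every positive sequence $e_k\to0$, there is an initial state for which OL-GNE exist and all of them satisfy*
$$\sum_{l\ge k}|x_l|^2\ge e_k\qquad\text{for all }k\ge0.$$

*Proof.* We construct a slow admissible path and show that it is the only one from its initial state.

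**Step 1: Moments.** Along an admissible path, $\xi_k^m=\sum_{l\ge k}\omega^{k-l}\xi_l^{m-1}$. For $\omega=1$ all terms are nonnegative, so Tonelli's theorem gives $\sum_ll^3w_l<\infty$. For both chains, therefore,
$$\xi_k^m=\sum_{l\ge k}\binom{l-k+m-1}{m-1}\omega^{k-l}w_l.\tag{12}$$
In particular, for any $\vartheta$, the initial state determines $\sum_kG_kw_k$, where
$$G_k=\Lambda^{-3/2}k+k^3\big(1-\cos2\pi(k\theta-\vartheta)\big).$$

**Step 2: A slow path.** By enlarging $e$, we may assume that it is strictly decreasing. Let $E_j$ be proportional to $\sum_{i\ge0}2^{-|i-j|}(e_i-e_{i+1})$, normalized by $E_0=1$. Then
$$\tfrac12\le E_{j+1}/E_j\le2,\qquad\textstyle\sum_jE_j<\infty,\qquad\sum_{j>k}E_j\ge ce_k.$$
Put $L_j=\Lambda^jE_j^{1/7}$, so that $\Lambda/2\le L_{j+1}/L_j\le2\Lambda$. For $j\ge1$, choose a Fibonacci number $f_j\in[L_j,2L_j]$. Let $k_0=0$ and $k_j=f_1+\dots+f_j\in[L_j,3L_j]$.

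Define $w^*_{k_j}=(1-\eta)\eta^j$ for $j\ge0$, and $w_k^*=0$ at all other times. Define $x^*$ by (12). The constraints (11) hold, with the upper one tight at each $k_j$.

On the block $k_{j-1}<k\le k_j$, we have
$$|x_k^*|\le C\textstyle\sum_{i\ge j}\eta^iL_i^3\le C\eta^jL_j^3.$$
On the first half of this block, the fourth component of the real chain is at least $c\eta^jL_j^3$. The sum of $|x_k^*|^2$ over the block is thus comparable to $\eta^{2j}L_j^7=E_j$. Hence the path is admissible. Blocks with index $j>k$ lie after time $k$, so $\sum_{l\ge k}|x_l^*|^2\ge ce_k$.

**Step 3: Prices.** We use the classical bounds $\|f_j\theta\|\le1/f_j$ and $\|h\theta\|\ge1/(3h)$ for $h\ge1$. By the first, $k_j\theta$ converges modulo one to some $\vartheta$, and $\|k_j\theta-\vartheta\|\le2/L_{j+1}$. With this $\vartheta$, we have $G_0=0$ and
$$\Lambda^{-3/2}L_j\le G_{k_j}\le4\Lambda^{-3/2}L_j\qquad(j\ge1).$$

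Now let $k_j<k<k_{j+1}$. If $k\le L_{j+1}/12$, comparison with $k_j$ gives
$$\|k\theta-\vartheta\|\ge\frac1{3k}-\frac2{L_{j+1}}\ge\frac1{6k}.$$
Otherwise, comparison with $k_{j+1}$ gives
$$\|k\theta-\vartheta\|\ge\frac1{9L_{j+1}}-\frac2{L_{j+2}}\ge\frac1{10L_{j+1}}\ge\frac1{120k}.$$
In both cases, $G_k\ge k/1800\ge L_j/1800$.

Set $\Pi_j=(1-\eta)\sum_{i\ge j}\eta^{i-j}G_{k_i}$. Then $\Lambda^{-3/2}L_j\le\Pi_j\le5\Lambda^{-3/2}L_j$ for $j\ge1$. By the choice of $\Lambda$,
$$G_{k_j}<\Pi_{j+1}<G_k\qquad(j\ge0,\ k_j<k<k_{j+1}).\tag{13}$$

**Step 4: Uniqueness.** Let $q_0=\Pi_0$, and let $q_k=\Pi_j$ for $k_{j-1}<k\le k_j$. Take any admissible path from $x_0^*$. Using $a_{k+1}=a_k-w_k$ and $\Pi_j=(1-\eta)G_{k_j}+\eta\Pi_{j+1}$, we obtain
$$
G_kw_k+q_{k+1}a_{k+1}-q_ka_k=
\begin{cases}
(\Pi_{j+1}-G_k)\big((1-\eta)a_k-w_k\big),&k=k_j,\\
(G_k-\Pi_{j+1})w_k,&k_j<k<k_{j+1}.
\end{cases}
$$
All these terms are nonnegative by (11) and (13). Since $q_k=O(k)$ and $ka_k\to0$, their sum is $\sum_kG_kw_k-q_0a_0$. By Step 1, this sum depends only on the initial state. It is zero for $w^*$, so every term vanishes for $w$ as well. Induction gives $w=w^*$.

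By Lemma 2, OL-GNE exist, and their state path must be $x^*$. Scaling $x_0^*$ removes the constant $c$ in Step 2. ∎

**Remark 5.** The initial states in Theorem 3 are special, since the constraints alone determine the path. We do not claim that these rates persist on an open set. In Theorem 2, by contrast, finite-time convergence is feasible and the players choose the slower path.

## VI. Illustration

Non-exponential decay already occurs with three states and rational data. In (4), take $N=2$, $Q^i=I$, $R^{ii}=1$ and
$$U=\frac15\begin{bmatrix}5&0&0\\0&3&-4\\0&4&3\end{bmatrix},\qquad b=\frac15\begin{bmatrix}4\\3\\0\end{bmatrix},\qquad x_0=\begin{bmatrix}4\\-1\\0\end{bmatrix}\in\mathcal K.$$
The thrusts $(w_0,\dots,w_4)=(\frac{295}{198},0,0,\frac{70}{33},\frac{25}{18})$ bring the state to the origin in five steps.

The number $(3+4\mathrm i)/5$ is algebraic and is not a root of unity. The theory of linear forms in logarithms [16] therefore gives $\|h\theta\|\ge ch^{-\tau}$ for some finite $\tau$. We do not know whether this $\theta$ satisfies Assumption 3, but Lemma 3 and Step 1 of Lemma 4 need only irrationality.

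Here $\phi_k'\phi_l\ge\frac7{25}$ for all $k,l$, and $S=4I+\frac12bb'$. Hence $\phi_k'S_jy_j\ge a_j$. At each of the infinitely many times with $w_k>0$, (6) gives $\sum_{j\le k}a_j\le|p_0|$. So $p_k$ converges.

If its limit were zero, $\nu_0\ge0$ would give $w_0\ge\sum_{j\ge1}\phi_0'S_jy_j\ge a_1$. By (5), the second coordinate of $x_0$ would then be at least $\frac35(w_0-a_1)\ge0$, which is false. Thus (2) has no square-summable solution. Step 5 of Lemma 4, with $\gamma=2\tau$, shows that every OL-GNE satisfies
$$\limsup_{k\to\infty}k^{1+2\tau}|x_k|>0.$$

## VII. Conclusion

Constraints that are active at the origin can destroy exponential convergence in LQ games with stable dynamics and positive definite weights. For a stock with $d$ generic oscillators and interior initial states, every non-exponential equilibrium has an exponent $1+2/s$ with $s\le d$, and square-summable multipliers exist exactly in the exponential case. In a second game, special initial states give arbitrarily slow square-summable decay. It remains open whether, in other games with a common state weight, the potential-minimizing equilibrium can fail to be absolutely summable on an open set of initial states.

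## References

[1] P. S. Mohapatra, "Infinite-horizon linear-quadratic difference games with coupled affine inequality constraints: Open-loop generalized Nash equilibria," arXiv:2606.30343, 2026.

[2] A. Monti, B. Nortmann, T. Mylvaganam, and M. Sassano, "Feedback and open-loop Nash equilibria for LQ infinite-horizon discrete-time dynamic games," *SIAM J. Control Optim.*, vol. 62, no. 3, 2024.

[3] G. Salizzoni, S. Hall, B. Nortmann, and M. Kamgarpour, "Stability and equilibrium selection in receding horizon linear-quadratic games," arXiv:2612.03437, 2026.

[4] D. Chmielewski and V. Manousiouthakis, "On constrained infinite-time linear quadratic optimal control," *Syst. Control Lett.*, vol. 29, 1996.

[5] P. O. M. Scokaert and J. B. Rawlings, "Constrained linear quadratic regulation," *IEEE Trans. Autom. Control*, vol. 43, no. 8, 1998.

[6] E. Benenati and S. Grammatico, "Linear-quadratic dynamic games as receding-horizon variational inequalities," *IEEE Trans. Autom. Control*, vol. 71, no. 4, 2026.

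[7] R. Rahimi Baghbadorani and S. Grammatico, "Fast Newton methods for linear-quadratic dynamic games with application to autonomous vehicle platooning and intersection crossing," arXiv:2605.01898, 2026.

[8] T. Tatarenko and A. Bemporad, "Stability filters for receding-horizon games," arXiv:2611.02953, 2026.

[9] W. P. M. H. Heemels, S. J. L. van Eijndhoven, and A. A. Stoorvogel, "Linear quadratic regulator problem with positive controls," *Int. J. Control*, vol. 70, no. 4, 1998.

[10] G. Pannocchia, S. J. Wright, and J. B. Rawlings, "Existence and computation of infinite horizon model predictive control with active steady-state input constraints," *IEEE Trans. Autom. Control*, vol. 48, no. 6, 2003.

[11] J. Eising and M. K. Camlibel, "A geometric approach to convex processes: From reachability to stabilizability," arXiv:2106.05128, 2021.

[12] G. Pólya, "Über positive Darstellung von Polynomen," *Vierteljschr. Naturforsch. Ges. Zürich*, vol. 73, 1928.

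[13] J. Zowe and S. Kurcyusz, "Regularity and stability for the mathematical programming problem in Banach spaces," *Appl. Math. Optim.*, vol. 5, 1979.

[14] W. M. Schmidt, "Metrical theorems on fractional parts of sequences," *Trans. Amer. Math. Soc.*, vol. 110, 1964.

[15] J. M. Borwein and A. S. Lewis, "Partially finite convex programming, Part I: Quasi relative interiors and duality theory," *Math. Program.*, vol. 57, 1992.

[16] A. Baker and G. Wüstholz, "Logarithmic forms and group varieties," *J. Reine Angew. Math.*, vol. 442, 1993.
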